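\documentclass[10pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

\title{The Critical Growth for the Lavrentiev Gap\\
in the Hahn Quantum Variational Calculus:\\
Scalar Autonomous Lagrangians Convex in the Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The Hahn quantum variational calculus is formulated for functions with
bounded $q,\omega$-derivative. We determine how fast the Lagrangian may grow
before this class misses the infimum over all functions continuous at the
fixed point $\omega_0$. We treat scalar problems on intervals containing
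$\omega_0$, with a nonnegative, locally bounded, autonomous Lagrangian that is
convex in the velocity $v$. There is no gap if the growth is at most
$|v|^{\kappa\log\log|v|}$ with $\kappa=1/|\log(q(1-q))|$, and in particular
if it is polynomial. For every larger $\kappa$, and $\omega_0$ an endpoint, we
construct a smooth Lagrangian, uniformly convex in $v$, that has a gap. When
$\omega_0$ is an interior point we obtain a gap for every
$\kappa>1/|\log(1-q)|$.
\end{abstract}

% ---------------------------------------------------

\section{Introduction}

Hahn's operator $D_{q,\omega}$ is the difference quotient of a function
between the points $t$ and $qt+\omega$ \cite{Hahn}. It is inverted by the
Jackson--N\"orlund integral, a weighted sum along sequences that converge to
$\omega_0=\omega/(1-q)$ \cite{Annaby}. Malinowska and Torres \cite{MT}
built a calculus of variations on these two operations, extending the
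variational $q$-calculus of \cite{Bang}. They obtained Euler--Lagrange
equations, a sufficient condition, and a version of Leitmann's direct method.
Higher-order problems, transversality conditions and symmetric operators
followed \cite{BMT,MM,BMTsym}.

The admissible functions of \cite{MT} form a space $\mathbb{E}$ whose members
have a bounded $q,\omega$-derivative. A nonnegative functional, however, is
defined on the space $\mathcal{D}$ of all functions continuous at $\omega_0$,
and it is there that compactness arguments produce minimizers. A theory set in
$\mathbb{E}$ can find the optimal value only if the two infima agree, that is,
if there is no Lavrentiev gap. In the classical calculus a gap between
Lipschitz and absolutely continuous functions can occur for polynomial
Lagrangians depending on time \cite{Mania,BallMizel}. It never occurs for
nonnegative, locally bounded, autonomous Borel Lagrangians, whatever their
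growth \cite{ASC,CFM,Mariconda}; see \cite{CM} for an account.

We show that in Hahn's calculus the answer depends on the growth, and we find
the critical rate. Put
\begin{equation}
\label{eq:Phi}
\Phi_\kappa(v):=(3+|v|)^{\kappa\log\log(3+|v|)},\qquad
\lambda:=\frac{1}{q(1-q)},\qquad \kappa_q:=\frac{1}{\log\lambda}.
\end{equation}
Consider the scalar problems on intervals $[a,b]\ni\omega_0$ whose Lagrangian
$f(u,v)$ is convex in $v$ and satisfies $0\le f\le C\Phi_\kappa(v)$ for some
$C$, where $\kappa>0$ is given. Our main result is that
\[
\text{\emph{all these problems are free of a gap if and only if }}
\kappa\le\kappa_q .
\]
So for polynomial growth of any degree, and somewhat beyond, a global minimizer
in $\mathbb{E}$ is a global minimizer in $\mathcal{D}$. Above the threshold,
every admissible function of $\mathbb{E}$ can be far from optimal, even when
$f$ is smooth and uniformly convex in $v$. We know of no published study of
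the gap for Hahn or Jackson functionals.

Sect.~\ref{sec:prel} fixes the notation. In Sect.~\ref{ssec:delay} we show
that, if a delay of a fixed number of steps is allowed, approximation is
possible without any growth condition. In Sect.~\ref{ssec:nogap} we remove the
delay under the growth $\Phi_{\kappa_q}$ (Theorem~\ref{thm:nogap}).
Sect.~\ref{ssec:barrier} gives a method for constructing Lagrangians with a
gap. We use it in Sect.~\ref{ssec:sharp} to prove that $\kappa_q$ is optimal
when $\omega_0$ is an endpoint (Theorem~\ref{thm:gap}), and that the order
$\log\log|v|$ of the exponent is optimal also when $\omega_0$ is interior
(Theorem~\ref{thm:interior}). Two examples are given in Sect.~\ref{ssec:ex}.
Sect.~\ref{sec:conc} compares the results with earlier work and says what
remains open.

% ---------------------------------------------------

\section{Preliminaries}
\label{sec:prel}

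Fix $q\in\,]0,1[$ and $\omega\ge0$, and let $\omega_0=\omega/(1-q)$.
Logarithms are natural, and indices range over $\mathbb{N}_0$.

\begin{defin}[\cite{Hahn,Annaby}]
The Hahn derivative of $y$ is
\[
D_{q,\omega}y(t)=\frac{y(qt+\omega)-y(t)}{(qt+\omega)-t}\quad(t\ne\omega_0),
\]
and $D_{q,\omega}y(\omega_0)=y'(\omega_0)$ when this exists. The
Jackson--N\"orlund integral is $\int_a^b=\int_{\omega_0}^b-\int_{\omega_0}^a$,
where $\int_{\omega_0}^{\omega_0}=0$ and otherwise
\[
\int_{\omega_0}^x g(t)\,d_{q,\omega}t
=(1-q)(x-\omega_0)\sum_{n=0}^\infty q^n g\bigl(\omega_0+q^n(x-\omega_0)\bigr).
\]
\end{defin}

We always assume $a<b$ and $a\le\omega_0\le b$. For other positions of
$\omega_0$ the integral is either a finite sum or a sum with some negative
weights. The set $[a,b]_{q,\omega}$ consists of $\omega_0$ and the points
$\omega_0+q^n(x-\omega_0)$ with $x\in\{a,b\}$. As in \cite{MT}, $\mathcal{D}$
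is the space of real functions on $[a,b]_{q,\omega}$ that are continuous at
$\omega_0$, and $\mathbb{E}$ is the subspace of those $y$ for which
$D_{q,\omega}y$ is bounded, and continuous at $\omega_0$. A function that is
constant near $\omega_0$ belongs to $\mathbb{E}$.

For $f:\mathbb{R}^2\to[0,+\infty[$ we consider the problem
\begin{equation}
\label{eq:P}
\text{minimize}\quad
\mathcal{L}[y]=\int_a^b f\bigl(y(qt+\omega),D_{q,\omega}y(t)\bigr)\,d_{q,\omega}t,
\qquad y(a)=\alpha,\quad y(b)=\beta .
\end{equation}
The integral does not involve the integrand at $\omega_0$, so
$\mathcal{L}[y]\in[0,+\infty]$ is defined for all $y\in\mathcal{D}$. The
symbols $\inf_{\mathcal{D}}$ and $\inf_{\mathbb{E}}$ always refer to functions
satisfying the boundary conditions.

\begin{defin}
Problem \eqref{eq:P} has a Lavrentiev gap if
$\inf_{\mathcal{D}}\mathcal{L}<\inf_{\mathbb{E}}\mathcal{L}$.
\end{defin}

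Suppose $b>\omega_0$, and write
\[
t_n=(b-\omega_0)q^n,\qquad h_n=t_n-t_{n+1}=(1-q)t_n .
\]
If $y_n=y(\omega_0+t_n)$, the part of $\mathcal{L}[y]$ to the right of
$\omega_0$ is
\begin{equation}
\label{eq:sum}
\sum_{n=0}^\infty c_n,\qquad\text{where}\quad
d_n=y_n-y_{n+1},\quad v_n=\frac{d_n}{h_n},\quad c_n=h_nf(y_{n+1},v_n).
\end{equation}
The part to the left has the same form, with $t_n=(\omega_0-a)q^n$,
$y_n=y(\omega_0-t_n)$, and $f(u,-v)$ in place of $f(u,v)$.

\begin{lem}
\label{lem:exist}
If $f$ is continuous and $f(u,v)\ge v^2$, then \eqref{eq:P} has a minimizer in
$\mathcal{D}$.
\end{lem}

\begin{proof}
The affine function with the given boundary values has finite action. Along a
minimizing sequence, the Cauchy--Schwarz inequality gives
$|y(t)-y(\omega_0)|\le C|t-\omega_0|^{1/2}$ with $C$ fixed. By the boundary
conditions the sequence is bounded, so a subsequence converges pointwise on the
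countable set $[a,b]_{q,\omega}$. The limit satisfies the same estimate, hence
lies in $\mathcal{D}$, and it is a minimizer by Fatou's lemma.
\end{proof}

We shall also need the following classical inequality.

\begin{thm}[Carleman's inequality {\cite[Theorem~334]{HLP}}]
\label{thm:carleman}
For nonnegative numbers $\gamma_j$,
\[
\sum_{j=1}^\infty(\gamma_0\gamma_1\cdots\gamma_{j-1})^{1/j}
\le \mathrm{e}\sum_{j=0}^\infty\gamma_j .
\]
\end{thm}

% ---------------------------------------------------

\section{Main Results}

\subsection{Approximation with a Fixed Delay}
\label{ssec:delay}

In this subsection and the next, $f:\mathbb{R}^2\to[0,+\infty[$ is bounded on
bounded sets and convex in its second argument. We fix a sequence $y_n\to0$
with $\sum c_n<\infty$, in the notation \eqref{eq:sum}. Let $H_n$ be the
smallest closed interval containing all $y_j$ with $j\ge n$. Note that
$0\in H_n$.

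Fix $R>0$, and put $A=\sup\{f(u,v):|u|\le R,\ |v|\le1\}$. For $|x|\le R$
define
\[
V(n,x)=\inf\sum_{i=n}^\infty h_i\,
f\Bigl(z_{i+1},\frac{z_i-z_{i+1}}{h_i}\Bigr),
\]
the infimum being over the sequences $(z_i)_{i\ge n}$ in $[-R,R]$ that are
eventually zero and have $z_n=x$. Thus $V(n,x)$ is the cost of reaching $x$ at
time $t_n$ with a function that vanishes near $\omega_0$. Terms $y_m$ are
inserted in $V$ only for $m$ so large that $H_m\subset[-R,R]$. Our aim is to
prove that $V(m,y_m)\to0$.

\begin{lem}
\label{lem:moves}
Let $|x|\le R$. Then
\begin{align}
V(n,x)&\le V(n',x)+A(t_n-t_{n'})\qquad\text{for } n\le n',\label{eq:wait}\\
V(n,x)&\le h_nf(0,x/h_n)+At_{n+1}.\label{eq:jump}
\end{align}
If $x=y_{m+1}+\theta d_m$ with $0\le\theta\le q^{n-m}$, then
\begin{equation}
\label{eq:shot}
V(n,x)\le V(n+1,y_{m+1})+\theta c_m+Ah_n .
\end{equation}
\end{lem}

\begin{proof}
For \eqref{eq:wait} take $z_n=\dots=z_{n'}=x$. For \eqref{eq:jump} take
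$z_i=0$ for $i>n$. For \eqref{eq:shot} take $z_{n+1}=y_{m+1}$. The velocity of
the step from $z_{n+1}$ to $z_n=x$ is $\theta q^{m-n}v_m$, and
$\theta q^{m-n}\in[0,1]$. By convexity and $f\ge0$,
\[
h_nf(y_{m+1},\theta q^{m-n}v_m)
\le\theta h_mf(y_{m+1},v_m)+h_nf(y_{m+1},0)\le\theta c_m+Ah_n .\qedhere
\]
\end{proof}

The next lemma replaces the slowing down of a trajectory by a change of time,
which is used in the classical proofs \cite{CFM,CM}.

\begin{lem}
\label{lem:delay}
There is an integer $k\ge1$, depending only on $q$, such that
$V(m-k,y_m)\to0$ as $m\to\infty$.
\end{lem}

\begin{proof}
Let $M=2q^{-2}$ and choose $k\ge 1$ with $8Mq^{k-1}\le1-q$. Put
$W(n,i)=\sup_{x\in H_i}V(n,x)$ and $r_\nu=RM^{-\nu}$. Fix a large $m$. Let
$m_\nu$ be the least $i\ge m$ with $H_i\subset[-r_\nu,r_\nu]$, so that
$m_0=m$. Define
\[
n_0=m-k,\qquad n_{\nu+1}=n_\nu+\min\{2,m_{\nu+1}-m_\nu\},\qquad
S_\nu=\sum_{m_\nu\le j<m_{\nu+2}}c_j .
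\]
Then $n_\nu\le m_\nu-k$ and $n_\nu\le n_0+2\nu$. We claim that
\begin{equation}
\label{eq:scale}
W(n_\nu,m_\nu)\le W(n_{\nu+1},m_{\nu+1})+16MS_\nu+A(t_{n_\nu}-t_{n_{\nu+1}}).
\end{equation}

We first show how to select a step that can be stretched cheaply. Let $G$ be a
set of integers in $[m_\nu,m_{\nu+2}[$ with
$\sum_{j\in G}|d_j|\ge r_{\nu+1}/2$. The indices with
$|d_j|<2r_\nu q^{j-n_\nu-1}$ contribute at most
$2r_\nu q^{k-1}/(1-q)\le r_{\nu+1}/4$ to this sum. Averaging over the others,
we find $j\in G$ with
\[
|d_j|\ge2r_\nu q^{j-n_\nu-1}\qquad\text{and}\qquad
\frac{c_j}{|d_j|}\le\frac{4S_\nu}{r_{\nu+1}} .
\]
If $x\in H_{m_\nu}$ and $(x-y_{j+1})d_j\ge0$, then $x=y_{j+1}+\theta d_j$ with
$0\le\theta\le2r_\nu/|d_j|\le q^{n_\nu+1-j}$. For such $x$,
\eqref{eq:shot} gives
\begin{equation}
\label{eq:select}
V(n,x)\le V(n+1,y_{j+1})+8MS_\nu+Ah_n,\qquad n\in\{n_\nu,n_\nu+1\}.
\end{equation}

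If $m_{\nu+1}=m_\nu$, then \eqref{eq:scale} is trivial. Otherwise let
$i=m_{\nu+1}-1$, so that $|y_i|>r_{\nu+1}$. The two signs are symmetric, and we
assume $y_i>0$. Put $\underline{x}=\min H_{i+1}\le0$.

\emph{Points $x\in H_{m_\nu}$ with $x\ge\underline{x}$.} Since
$y_i-y_{m_{\nu+2}}\ge r_{\nu+1}/2$, we may select $j$ from
$G=\{j\in[i,m_{\nu+2}[\;:d_j>0\}$. Then $y_{j+1}\in H_{i+1}$, so either
$x\in H_{i+1}$ or $x\ge y_{j+1}$. By \eqref{eq:wait} or \eqref{eq:select},
respectively,
\begin{equation}
\label{eq:right}
V(n_{\nu+1}-1,x)\le W(n_{\nu+1},m_{\nu+1})+8MS_\nu+Ah_{n_{\nu+1}-1}.
\end{equation}
By \eqref{eq:wait}, $V(n_\nu,x)$ is at most the right-hand side of
\eqref{eq:scale}.

\emph{Points $x\in H_{m_\nu}$ with $x<\underline{x}$.} If there are such
points, there is a largest $l\in[m_\nu,i[$ with $y_l<\underline{x}$. In
particular $n_{\nu+1}=n_\nu+2$. Since $y_i-y_l>r_{\nu+1}$, we may select $j$
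from $G=\{j\in[l,i[\;:d_j<0\}$. Then $y_{j+1}\ge\underline{x}>x$. Apply
\eqref{eq:select} with $n=n_\nu$, and then \eqref{eq:right} to the point
$y_{j+1}$. This completes the proof of \eqref{eq:scale}.

For large $\nu$ we have
$r_\nu=R2^{-\nu}q^{2\nu}\le h_{n_0}q^{2\nu}\le h_{n_\nu}$, and then
$W(n_\nu,m_\nu)\le At_{n_\nu}$ by \eqref{eq:jump}. Each $c_j$ occurs in at most
two of the sums $S_\nu$. Summing \eqref{eq:scale}, we obtain
\[
V(m-k,y_m)\le32M\sum_{j\ge m}c_j+At_{m-k},
\]
which tends to zero.
\end{proof}

% ---------------------------------------------------

\subsection{Absence of the Gap}
\label{ssec:nogap}

It remains to make up the delay. The next two lemmas show that, if this is
impossible, then the velocities $v_n$ grow very slowly.

\begin{lem}
\label{lem:noshort}
Suppose that $V(m,y_m)$ does not tend to zero. Then there are $\eta>0$ and
integers $N\ge k\ge0$ with the following properties.
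\begin{itemize}
\item[(a)] $h_{n-k}f(0,y_n/h_{n-k})\ge\eta$ for all $n\ge N$.
\item[(b)] If $N\le n<m$ and $y_n=y_{m+1}+\theta d_m$ with
$0\le\theta\le q^{n-m}$, then $\theta c_m\ge\eta$.
\item[(c)] The sequence $(v_n)$ is unbounded, and $y_n\notin H_{n+1}$ for all
$n\ge N$.
\end{itemize}
\end{lem}

\begin{proof}
Write $V_k(m)=V(m-k,y_m)$ for $k\ge0$. Taking $\theta=1$ in \eqref{eq:shot}
gives $V_k(m)\le V_k(m+1)+c_m+Ah_{m-k}$. The last two terms are summable, so
$\liminf V_k=0$ implies $V_k\to0$. By the hypothesis and
Lemma~\ref{lem:delay}, there are $k\ge0$ and $\eta>0$ with
\[
\liminf_{m\to\infty}V_k(m)>2\eta,\qquad\lim_{m\to\infty}V_{k+1}(m)=0 .
\]
For $N$ large, (a) now follows from \eqref{eq:jump}. In the situation of (b) we
have $\theta\le q^{n-k-m}$, so \eqref{eq:shot} and \eqref{eq:wait} give
\[
V_k(n)\le V(n-k+1,y_{m+1})+\theta c_m+Ah_{n-k}
\le V_{k+1}(m+1)+\theta c_m+At_{n-k}.
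\]
This proves (b) for $N$ large.

Since $f$ is bounded on bounded sets, (a) implies $|y_n|/h_n\to\infty$. As
$|y_n|\le t_n\sup_j|v_j|$, the sequence $(v_n)$ is unbounded. Increase $N$ so
that $y_n\ne0$ and $c_n<\eta$ for $n\ge N$. Every nonzero point of $H_{n+1}$
lies between $y_{m+1}$ and $y_m$ for some $m>n$. Hence $y_n\in H_{n+1}$ would
contradict (b), with $\theta\le1$.
\end{proof}

Under the hypothesis of Lemma~\ref{lem:noshort}, define
\[
T(X)=\min\{m:|v_m|>X\},\qquad X>0 .
\]
This function is finite and nondecreasing, and it tends to infinity with $X$.
The constant $\lambda\ge4$ of \eqref{eq:Phi} comes from the following lemma.
Its factor $1/(1-q)$ is the sum of a geometric series, and its factor $1/q$ is
due to a change of sign.

\begin{lem}
\label{lem:slow}
In the situation of Lemma~\ref{lem:noshort}, let $X>0$ and let $s\ge1$ be an
integer with $\lambda q^s\le1/2$ and $T(X)-s\ge N$. Put
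$X'=\lambda X/(1-\lambda q^s)$. Then
\[
\max_{T(X)\le i\le T(X')}c_i\ \ge\ \eta\,q^{\,s+T(X')-T(X)} .
\]
\end{lem}

\begin{proof}
Let $n\ge N$. By Lemma~\ref{lem:noshort}(c), and because $0\in H_{n+1}$, the
point $y_n$ is the right endpoint of $H_n$ if $y_n>0$ and the left endpoint if
$y_n<0$. Moreover, $y_n-y_j$ has the sign of $y_n$ for all $j>n$.

Call a pair $(n',m')$ with $N\le n'<m'$ a \emph{shortcut} if
\[
y_{n'}y_{m'}>0\qquad\text{and}\qquad|y_{n'}-y_{m'+1}|\le h_{n'}|v_{m'}| .
\]
For a shortcut, $\theta=(y_{n'}-y_{m'+1})/d_{m'}$ lies in $]0,q^{n'-m'}]$, so
$c_{m'}\ge\eta q^{m'-n'}$ by Lemma~\ref{lem:noshort}(b). Put $n=T(X)-s$ and
$m=T(X')$. It suffices to find a shortcut with $n'\ge n$ and
$T(X)\le m'\le m$.

We have $|v_j|\le X$ for $j<n+s$, and $|v_j|\le|v_m|$ for $j\le m$. Therefore
\begin{equation}
\label{eq:Y}
|y_n-y_{j+1}|\le h_nY\quad(n\le j\le m),\qquad
Y:=\frac{X+q^s|v_m|}{1-q}.
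\end{equation}
Since $|v_m|>X'$, we also have $Y/q=\lambda X+\lambda q^s|v_m|<|v_m|$.

If $y_ny_m>0$, then $(n,m)$ is a shortcut by \eqref{eq:Y}. Otherwise let
$l\in[n,m[$ be the first index with $y_ny_{l+1}<0$.

\emph{Case I: $|v_l|>Y$.} Then $l\ge T(X)>n$, and $(n,l)$ is a shortcut by
\eqref{eq:Y}.

\emph{Case II: $|v_l|\le Y$.} The points $y_l$ and $y_{l+1}$ have opposite
signs, so they are the two endpoints of $H_l$. Hence
\[
|y_{l+1}-y_{m+1}|\le|d_l|\le h_lY=h_{l+1}Y/q<h_{l+1}|v_m| .
\]
The strict inequality excludes $m=l+1$. Since $y_{l+1}y_m>0$, the pair
$(l+1,m)$ is a shortcut.
\end{proof}

\begin{thm}[No gap up to the critical growth]
\label{thm:nogap}
Let $a\le\omega_0\le b$, and let $f:\mathbb{R}^2\to[0,+\infty[$ be bounded on
bounded sets and convex in its second argument. Assume that for each $u$ there
is a constant $C(u)$ such that
\[
f(u,v)\le C(u)\,\Phi_{\kappa_q}(v)\qquad\text{for all }v\in\mathbb{R}.
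\]
Let $y\in\mathcal{D}$ with $\mathcal{L}[y]<\infty$, and let $\varepsilon>0$.
Then there is $z\in\mathbb{E}$, constant near $\omega_0$ and equal to $y$ at
$a$, $b$ and $\omega_0$, such that $\sup|z-y|\le\varepsilon$ and
$|\mathcal{L}[z]-\mathcal{L}[y]|\le\varepsilon$. In particular, problem
\eqref{eq:P} has no Lavrentiev gap, for any $\alpha$ and $\beta$.
\end{thm}

\begin{proof}
After a translation in $u$ we may assume $y(\omega_0)=0$. The two sides of
$\omega_0$ can then be treated separately, each in the form \eqref{eq:sum}.
Take $R=\varepsilon/2$. It is enough to prove that $V(m,y_m)\to0$. Indeed, we
then keep $y_0,\dots,y_m$ for a large $m$ and continue with a sequence that is
almost optimal for $V(m,y_m)$. Both the removed tail and the new tail have
arbitrarily small action, and both lie in $[-R,R]$.

Suppose that $V(m,y_m)$ does not tend to zero. Below, $C$ denotes positive
constants independent of $j$. We first apply Lemma~\ref{lem:slow} with a fixed
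$s$. Since $X'\le2\lambda X$ and $c_i\to0$, it gives
\begin{equation}
\label{eq:Tgap}
T(2\lambda X)-T(X)\to\infty\qquad\text{as }X\to\infty .
\end{equation}
Now let $s_j$ be the least integer with $\lambda q^{s_j}\le1/\log(j+8)$, and
note that $1/\log(j+8)<1/2$. Define
\[
X_0=1,\qquad X_{j+1}=\frac{\lambda X_j}{1-\lambda q^{s_j}},\qquad
T_j=T(X_j),\qquad\gamma_j=q^{\,s_j+T_{j+1}-T_j}.
\]
Then $\lambda\le X_{j+1}/X_j\le2\lambda$, and
\begin{equation}
\label{eq:Xj}
q^{s_j}>\frac{q}{\lambda\log(j+8)},\qquad
\log X_j=j\log\lambda+O\Bigl(\frac{j}{\log j}\Bigr).
\end{equation}
As $\lambda^2\ge2\lambda$, \eqref{eq:Tgap} yields $T_{j+2}-T_j\to\infty$. It
follows that $T_j-s_j\ge N$ for large $j$, and that each large integer belongs
to at most three of the intervals $[T_j,T_{j+1}]$. By Lemma~\ref{lem:slow} and
$\sum c_i<\infty$,
\begin{equation}
\label{eq:summable}
\sum_j\gamma_j<\infty .
\end{equation}

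Next we bound $y_{T_j}$. For $T_i\le m<T_{i+1}$ we have $|v_m|\le X_{i+1}$.
Thus, for large $j$,
\[
|y_{T_j}|\le\sum_{i\ge j}t_{T_i}X_{i+1}\le Ch_{T_j}X_j .
\]
The last inequality holds because the ratio of the terms with indices $i+2$ and
$i$ is at most $4\lambda^2q^{T_{i+2}-T_i}$, which tends to zero.
Lemma~\ref{lem:noshort}(a) and the growth condition at $u=0$ now give
$\eta\le Cq^{T_j}\Phi_{\kappa_q}(CX_j)$. By \eqref{eq:Xj},
\[
\log\Phi_{\kappa_q}(CX_j)
=\frac{1}{\log\lambda}\Bigl(j\log\lambda+O\Bigl(\frac{j}{\log j}\Bigr)\Bigr)
\bigl(\log j+O(1)\bigr)=j\log j+O(j).
\]
Hence $q^{T_j/j}\ge1/(Cj)$ for large $j$. The product of the $\gamma_i$
telescopes, and \eqref{eq:Xj} gives
\[
(\gamma_0\cdots\gamma_{j-1})^{1/j}\ge\frac{q\cdot q^{T_j/j}}{\lambda\log(j+8)}
\ge\frac{1}{Cj\log j}
\]
for large $j$. The series $\sum1/(j\log j)$ diverges. By
Theorem~\ref{thm:carleman}, this contradicts \eqref{eq:summable}.
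\end{proof}

% ---------------------------------------------------

\subsection{Lagrangians Built from Barriers}
\label{ssec:barrier}

As in Mani\`a's example \cite{Mania}, we force every regular competitor to cross
a barrier at a definite cost. Our Lagrangian cannot depend on time, so the
penalty meant for step $n$ is also charged at every other step $m$, with
weight $q^{m-n}$. We arrange that the singular trajectory pays it only when
$m-n$ is large.

Let $b>\omega_0$. Fix real numbers $\rho>1$, $p>1$ and
$\varepsilon\in\,]0,1/3[$, and an integer $K\ge1$. Let $L$ be an integer with
\begin{equation}
\label{eq:L}
L\ge K+2,\qquad q\rho^{2/L}\le\sqrt q .
\end{equation}
Split $\mathbb{N}_0$ into consecutive blocks $[N_j,N_{j+1}[$, where
\[
N_0=0,\qquad N_{j+1}-N_j=L_j:=L+\Bigl\lceil\frac{p\log(j+1)}{|\log q|}\Bigr\rceil .
\]
Let $j(n)$ be the number of the block containing $n$. Since $L_j$ is
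nondecreasing,
\begin{equation}
\label{eq:blocks}
j(n)\le\frac nL,\qquad j(m)-j(n)\le1+\frac{m-n}{L_{j(n)}}\quad(m\ge n).
\end{equation}

\begin{lem}
\label{lem:barrier}
Let $g_n(x)=\max\{g_n^+x,-g_n^-x\}$, with constants $g_n^\pm\ge0$, and assume
that
\begin{equation}
\label{eq:gauge}
g_n(x)\le\frac{K|x|}{h_n\rho^{j(n)}},\qquad
g_n(x)\le(1-3\varepsilon)g_{n+1}(x)
\end{equation}
for all $n$ and $x$. Then there is a nonnegative $P\in C^\infty(\mathbb{R}^2)$,
convex in its second argument, with the following properties.
\begin{itemize}
\item[(a)] For every $\kappa>p/\log\rho$, the quotient
$P(u,v)/\Phi_\kappa(v)$ is bounded on $\mathbb{R}^2$.
\item[(b)] If $g_0(z_0)\ge1$ and $g_n(z_n)\to0$, then
$\sum_nh_nP\bigl(z_{n+1},(z_n-z_{n+1})/h_n\bigr)\ge1$.
\item[(c)] Let $(u_m)$ and $(v_m)$ be real sequences with
$|v_m|\le K\rho^{j(m)}$. Suppose that
\begin{equation}
\label{eq:free}
g_{n+1}(u_m)\ge1\quad\text{or}\quad g_n(u_m+h_nv_m)\le1-2\varepsilon
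\qquad\text{whenever }m<n+L_{j(n)}-K .
\end{equation}
Then $\sum_mh_mv_m^2\le C_1$ and $\sum_mh_mP(u_m,v_m)\le C_1Lq^L$, where $C_1$
depends only on $q$, $h_0$, $\rho$, $p$, $\varepsilon$ and $K$.
\end{itemize}
\end{lem}

\begin{proof}
Choose a smooth $\chi:\mathbb{R}\to[0,1]$ that equals $1$ on
$]-\infty,1-\varepsilon]$ and $0$ on $[1,+\infty[$. Choose a smooth, convex,
nondecreasing, Lipschitz function $\psi$ that vanishes on
$]-\infty,1-2\varepsilon]$ and has $\psi(1-\varepsilon)=1$. Put
\[
P(u,v)=\sum_{n=0}^\infty\frac{P_n(u,v)}{h_n},\qquad
P_n(u,v)=\chi\bigl(g_{n+1}(u)\bigr)\,\psi\bigl(g_n(u+h_nv)\bigr).
\]
Each $P_n$ is nonnegative and convex in $v$. It is smooth, because $\chi$ and
$\psi$ are constant near $0$. In this proof, $C$ denotes constants depending
only on the parameters listed in (c).

If $P_n(u,v)\ne0$, then $g_{n+1}(u)<1$. By \eqref{eq:gauge} and the
subadditivity of $g_n$, this implies
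$g_n(u+h_nv)\le1-3\varepsilon+K|v|\rho^{-j(n)}$. Consequently
\begin{equation}
\label{eq:Pn}
P_n(u,v)\le C|v|\rho^{-j(n)},\qquad
P_n(u,v)=0\ \text{ unless }\ \rho^{j(n)}\le K|v|/\varepsilon .
\end{equation}
So the series is locally finite, and $P$ is smooth and convex in $v$.

(a) Let $|v|$ be large, and let $J$ be the number of $j\ge0$ with
$\rho^j\le K|v|/\varepsilon$. Then $J=\log|v|/\log\rho+O(1)$. By
\eqref{eq:Pn},
\[
P(u,v)\le C|v|\,q^{-N_J}\le C|v|\,q^{-(L+1)J}(J!)^p .
\]
The logarithm of the right-hand side is
$(p/\log\rho+o(1))\log|v|\,\log\log|v|$ as $|v|\to\infty$. For bounded $v$,
\eqref{eq:Pn} bounds $P$ uniformly in $u$.

(b) There is a largest $n$ with $g_n(z_n)>1-\varepsilon$. For this $n$ we have
$P_n\bigl(z_{n+1},(z_n-z_{n+1})/h_n\bigr)\ge1$.

(c) By \eqref{eq:L} and \eqref{eq:blocks}, $h_mv_m^2\le K^2h_0q^{m/2}$, which
gives the first bound. For the second, fix $n$ in block $j$. By
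\eqref{eq:free}, $P_n(u_m,v_m)=0$ for $m<n+L_j-K$. Using \eqref{eq:Pn},
\eqref{eq:blocks} and \eqref{eq:L}, we get
\[
\sum_m\frac{h_m}{h_n}P_n(u_m,v_m)
\le C\sum_{i\ge L_j-K}\bigl(q\rho^{1/L_j}\bigr)^i\le Cq^{L_j}.
\]
Since $p>1$, summation over $n$ gives
\[
\sum_mh_mP(u_m,v_m)\le C\sum_jL_jq^{L_j}
\le Cq^L\sum_j\frac{L_j}{(j+1)^p}\le CLq^L.\qedhere
\]
\end{proof}

% ---------------------------------------------------

\subsection{Sharpness of the Growth Condition}
\label{ssec:sharp}

To reach the constant $\kappa_q$, the singular trajectory has to gain both
factors of $\lambda$ that appear in Lemma~\ref{lem:slow}. The one constructed
below changes sign from each block to the next.

\begin{thm}[A gap above the critical growth]
\label{thm:gap}
Let $\omega_0\in\{a,b\}$, $\kappa>\kappa_q$ and $\Gamma>0$. There are boundary
values $\alpha,\beta$, a constant $C$, and $f\in C^\infty(\mathbb{R}^2)$ with
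\begin{equation}
\label{eq:class}
\frac{\partial^2f}{\partial v^2}\ge2,\qquad
v^2\le f(u,v)\le C\Phi_\kappa(v)\quad\text{on }\mathbb{R}^2,
\end{equation}
such that \eqref{eq:P} has a minimizer in $\mathcal{D}$ and
\[
\inf_{\mathbb{E}}\mathcal{L}\ \ge\ \min_{\mathcal{D}}\mathcal{L}+\Gamma .
\]
\end{thm}

\begin{proof}
We treat $a=\omega_0$. The case $b=\omega_0$ follows on replacing $f(u,v)$ by
$f(u,-v)$.

\emph{Step 1: the parameters.} Choose $\rho\in\,]1,\lambda[$ and $p>1$ with
$p/\log\rho<\kappa$. Since $q\rho(1-q)<1$, there is $\delta\in\,]0,q[$ such
that $\tau:=1-q+\delta$ satisfies $q\rho\tau<1-2\delta$. Choose an integer
$s\ge1$ so large that
\[
\zeta:=q\rho\bigl(\tau+(1-\tau)q^s\bigr)\le1-2\delta,\qquad
4\rho^2q^{s/2}\le\delta .
\]
Take an integer $K\ge\max\{s+1,1/\delta,q^{-s/2}\}$, and define $\varepsilon$
by
\[
3\varepsilon=\min\{(1-q)^2,\ 1-\sqrt q,\ q(1-q)\delta\}\le\tfrac14 .
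\]
None of these numbers depends on $L$, which will be chosen last, subject to
\eqref{eq:L}.

\emph{Step 2: the singular trajectory.} For $n$ in block $j$, put
$e(n)=\max\{N_j+s-n,0\}$ and
\[
\xi_n=
\begin{cases}
\tau+(1-\tau)q^{e(n)}, & n\le N_{j+1}-2,\\
\delta, & n=N_{j+1}-1,
\end{cases}
\qquad\qquad y_n=(-\rho)^jh_n\xi_n .
\]
Then $\delta\le\xi_n\le1$, and $y_n\to0$ by \eqref{eq:L} and
\eqref{eq:blocks}. So the values $y(\omega_0+t_n)=y_n$ and $y(\omega_0)=0$
define $y\in\mathcal{D}$. We take $\alpha=0$ and $\beta=y_0$. The velocities
are $v_n=(-\rho)^jw_n$, where
\[
w_n=
\begin{cases}
(1-q)\tau, & N_j\le n<N_j+s,\\
1-q, & N_j+s\le n\le N_{j+1}-3,\\
1-q\delta, & n=N_{j+1}-2,\\
\delta+\zeta, & n=N_{j+1}-1 .
\end{cases}
\]
In all cases $0<w_n\le1-q\delta$.

\emph{Step 3: the barriers.} For $n$ in block $j$, put
$\mu_n=2\rho q^{e(n)/2}$ and
\[
g_n(x)=\frac{1}{h_n\rho^j}
\max\Bigl\{\frac{(-1)^jx}{\xi_n},\ \frac{(-1)^{j+1}x}{\mu_n}\Bigr\}.
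\]
Then $g_n(y_n)=1$, and the first inequality in \eqref{eq:gauge} holds by the
choice of $K$. The quotient $g_n/g_{n+1}$ is constant on each open half-line.
If $n$ and $n+1$ lie in the same block, its two values are
\[
\frac{q\xi_{n+1}}{\xi_n}=1-\frac{w_n}{\xi_n}\le1-(1-q)^2,\qquad
\frac{q\mu_{n+1}}{\mu_n}\le\sqrt q .
\]
If $n=N_{j+1}-1$, they are
\[
\frac{q\rho\mu_{n+1}}{\xi_n}=\frac{2\rho^2q^{1+s/2}}{\delta}\le\frac12,\qquad
\frac{q\rho\xi_{n+1}}{\mu_n}=\frac{\zeta}{2\rho}\le\frac12 .
\]
This proves \eqref{eq:gauge}. Let $P$ be given by Lemma~\ref{lem:barrier}.

\emph{Step 4: condition \eqref{eq:free} for $u_m=y_{m+1}$.} If $m\le n$, then
$g_{n+1}(y_{m+1})\ge g_{m+1}(y_{m+1})=1$. Now let $n$ lie in block $j$ and
$n<m<n+L_j-K$. Then $m$ lies in block $j$ or $j+1$. Since
$y_{m+1}=y_m-h_mv_m$,
\[
y_{m+1}+h_nv_m=(-\rho)^{j(m)}h_n\sigma,\qquad
\sigma:=q^{m-n}\xi_m+(1-q^{m-n})w_m\in\,]0,1].
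\]
If $m\ge N_{j+1}-2$, then $n>N_j+K-2\ge N_j+s-1$, so that $e(n)=0$. We
distinguish three cases.
\begin{itemize}
\item[(i)] $m\le N_{j+1}-3$. Here $w_m\le1-q=\tau-\delta$. From
$e(n)\le e(m)+m-n$ we get $\xi_n-\tau\ge q^{m-n}(\xi_m-\tau)$. Hence
$\xi_n-\sigma\ge(1-q^{m-n})(\tau-w_m)\ge(1-q)\delta$.
\item[(ii)] $m\in\{N_{j+1}-2,N_{j+1}-1\}$. Here $\xi_n=1$, and so
$\xi_n-\sigma\ge(1-q^{m-n})(1-w_m)\ge q(1-q)\delta$.
\item[(iii)] $m\ge N_{j+1}$. Here $\mu_n=2\rho$, and so
$g_n(y_{m+1}+h_nv_m)=\rho\sigma/\mu_n\le1/2$.
\end{itemize}
In cases (i) and (ii), $g_n(y_{m+1}+h_nv_m)=\sigma/\xi_n\le1-3\varepsilon$.
Thus \eqref{eq:free} holds in every case.

\emph{Step 5: the gap.} Let $C_1$ be as in Lemma~\ref{lem:barrier}(c), and put
$\Theta=C_1+1+\Gamma$. Choose $L$ so large that $\Theta C_1Lq^L\le1$, and set
\[
f(u,v)=v^2+\Theta P(u,v).
\]
Then \eqref{eq:class} holds by Lemma~\ref{lem:barrier}(a), and
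$\mathcal{L}[y]\le C_1+1$ by Lemma~\ref{lem:barrier}(c). Let $z\in\mathbb{E}$
satisfy the boundary conditions, and put $z_n=z(\omega_0+t_n)$. Since
$z(\omega_0)=0$ and $D_{q,\omega}z$ is bounded, $z_n=O(h_n)$. Hence
$g_n(z_n)\to0$, while $g_0(z_0)=1$. By Lemma~\ref{lem:barrier}(b),
$\mathcal{L}[z]\ge\Theta\ge\mathcal{L}[y]+\Gamma$. A minimizer in $\mathcal{D}$
exists by Lemma~\ref{lem:exist}.
\end{proof}

When $\omega_0$ is an interior point, a competitor may choose its value there.
We then use a monotone trajectory, with one barrier on each side.

\begin{thm}[A gap at an interior fixed point]
\label{thm:interior}
Let $a<\omega_0<b$, $\kappa>1/|\log(1-q)|$ and $\Gamma>0$. Then the conclusion
of Theorem~\ref{thm:gap} holds.
\end{thm}

\begin{proof}
Choose $\rho\in\,]1,1/(1-q)[$ and $p>1$ with $p/\log\rho<\kappa$. Put
\[
K=1,\qquad C_0=\frac{\rho}{1-\sqrt q},\qquad
3\varepsilon=\frac{1-\rho(1-q)}{C_0}.
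\]
For $L$ satisfying \eqref{eq:L}, define
\[
v_n=\rho^{j(n)},\qquad y_n=\sum_{i\ge n}h_iv_i,\qquad
g_n(x)=\frac{\max\{x,0\}}{y_n}.
\]
By \eqref{eq:L} and \eqref{eq:blocks}, $t_nv_n\le y_n\le C_0h_nv_n$. In
particular $y_{n+1}/y_n\le1-1/C_0$, and \eqref{eq:gauge} holds. Let $P$ be given
by Lemma~\ref{lem:barrier}.

We check \eqref{eq:free} for $u_m=y_{m+1}$, and for an arbitrary sequence
$u_m\le0$. Let $m<n+L_{j(n)}-1$, so that $v_m\le\rho v_n$. If $u_m\le0$, then
\[
g_n(u_m+h_nv_m)\le\frac{h_nv_m}{t_nv_n}\le\rho(1-q)\le1-3\varepsilon .
\]
If $u_m=y_{m+1}$ and $m\le n$, then $g_{n+1}(u_m)\ge1$. If $u_m=y_{m+1}$ and
$m>n$, then
\[
y_n-(y_{m+1}+h_nv_m)=\sum_{i=n}^{m-1}h_i\bigl(v_i-(1-q)v_m\bigr)
\ge\bigl(1-\rho(1-q)\bigr)h_nv_n\ge3\varepsilon y_n .
\]
Thus \eqref{eq:free} holds for both kinds of sequences.

Let $r=(\omega_0-a)/(b-\omega_0)$. Define $y\in\mathcal{D}$ by
\[
y(\omega_0+t_n)=y_n,\qquad y(\omega_0-rt_n)=-ry_n,\qquad y(\omega_0)=0,
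\]
and take $\alpha=-ry_0$, $\beta=y_0$. The Hahn derivative of $y$ equals $v_n$
at both $\omega_0+t_n$ and $\omega_0-rt_n$. For $\Theta>0$ set
\[
f(u,v)=v^2+\Theta\bigl(P(u,v)+P(-u/r,v)\bigr).
\]
By Lemma~\ref{lem:barrier}, $f$ satisfies \eqref{eq:class}, and
$\mathcal{L}[y]\le(1+r)C_1(1+2\Theta Lq^L)$.

Let $z\in\mathbb{E}$ satisfy the boundary conditions. If $z(\omega_0)\le0$, put
$z_n=z(\omega_0+t_n)$. Otherwise put $z_n=-z(\omega_0-rt_n)/r$. In either case
$(z_n-z_{n+1})/h_n$ is the Hahn derivative of $z$ at the corresponding point,
$z_0=y_0$, and $z_n/t_n$ is bounded above. So $g_n(z_n)\to0$, and
Lemma~\ref{lem:barrier}(b) gives $\mathcal{L}[z]\ge\min\{1,r\}\Theta$. To
finish, choose $\Theta$ with $\min\{1,r\}\Theta\ge2(1+r)C_1+\Gamma$, then $L$
with $2\Theta Lq^L\le1$, and apply Lemma~\ref{lem:exist}.
\end{proof}

% ---------------------------------------------------

\subsection{Illustrative Examples}
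\label{ssec:ex}

The following examples indicate how much dependence on time
Theorem~\ref{thm:nogap} tolerates.

\begin{ex}
Let $f$ be a nonnegative polynomial that is convex in $v$, for instance
$f(u,v)=v^2+(u^2v-1)^{2k}$ with any $k\ge1$. Theorem~\ref{thm:nogap} applies,
however far apart the lower and upper growth exponents are. There is also no
gap for the Lagrangian $w(t)f(u,v)$, if $w$ lies between two positive
constants, as a discount factor does. Indeed, the two actions are finite for
the same functions, and the proof of the theorem only exchanges tails whose
$f$-actions are arbitrarily small.
\end{ex}

\begin{ex}
General dependence on time is not allowed, even for polynomials. We adapt
Mani\`a's example \cite{Mania}. Let $a=\omega_0$, $b=\omega_0+1$, $\alpha=0$,
$\beta=1$, and take the Lagrangian
\[
\bigl(u^3-q(t-\omega_0)\bigr)^2v^6 .
\]
The function $y(t)=(t-\omega_0)^{1/3}$ has action zero. For an admissible
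$z\in\mathbb{E}$, let $n$ be the largest index with
$z_n:=z(\omega_0+t_n)>t_n^{1/3}/2$. Then $z_{n+1}^3\le t_{n+1}/8$ and
$z_n-z_{n+1}\ge(1-q^{1/3})t_n^{1/3}/2$. The $n$th term of the action is
therefore at least
\[
h_n\Bigl(\frac{7qt_n}{8}\Bigr)^2
\Bigl(\frac{(1-q^{1/3})t_n^{1/3}}{2h_n}\Bigr)^6=\frac{c}{t_n}\ge c,
\]
where $c>0$ depends only on $q$.
\end{ex}

% ---------------------------------------------------

\section{Conclusion}
\label{sec:conc}

We asked when the space $\mathbb{E}$ of \cite{MT} can be enlarged to
$\mathcal{D}$ without lowering the infimum. For nonnegative, locally bounded,
scalar autonomous Lagrangians that are convex in the velocity, on intervals
containing $\omega_0$, the growth bound $\Phi_{\kappa_q}$ guarantees this, and
no bound $\Phi_\kappa$ with $\kappa>\kappa_q$ does. The threshold does not
depend on $\omega$, so it applies equally to the Jackson integral.

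The closest earlier results concern the classical integral. Alberti and Serra
Cassano \cite{ASC} excluded the gap for autonomous problems with one prescribed
endpoint. Two endpoints were treated by Cellina, Ferriero and Marchini
\cite{CFM} for continuous Lagrangians convex in the velocity, and by Mariconda
\cite{Mariconda} in general. The plan of slowing a trajectory down and then
recovering the lost time is taken from this line of work. On a real interval
the time can be recovered where the velocity is bounded. On the Hahn lattice it
has to be recovered in whole steps, arbitrarily close to $\omega_0$, and this
is the source of the growth condition. The autonomous classical example of Cerf
and Mariconda \cite{CMgap} has a different cause: its Lagrangian is not
locally bounded.

Our examples use Mani\`a's barrier idea \cite{Mania}, and the device of making
the Lagrangian regular by adding a quadratic term, familiar from Ball and Mizel
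\cite{BallMizel}. For the Lagrangians of Theorems~\ref{thm:gap}
and~\ref{thm:interior}, the classical problem has Lipschitz minimizers by the
theorem of Clarke and Vinter \cite{CV}. The gap is therefore created by the
passage to Hahn's calculus. Moreover, $\kappa_q\to0$ as $q\uparrow1$, so the
admissible growth becomes slower as the lattice becomes finer.

When $\omega_0$ is interior we have not determined the optimal constant. By
Theorems~\ref{thm:nogap} and~\ref{thm:interior}, it lies between
$1/|\log(q(1-q))|$ and $1/|\log(1-q)|$. The proof of Theorem~\ref{thm:nogap}
uses both convexity in the velocity and the order of the real line, and it does
not cover nonconvex Lagrangians or systems.

% ---------------------------------------------------

\end{document}
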